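# Implicit Stochastic Gradient Descent Overcomes Spectral Bias in Physics-informed Neural Networks with an Adaptive Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit stochastic gradient descent (ISGD) has been observed to train physics-informed neural networks (PINNs) on high-frequency problems where explicit optimizers stall. The usual explanation is numerical stability, which cannot help when the gradient flow itself is stalled. In this paper, we prove that ISGD can be exponentially faster than the flow it discretizes. We study two-layer networks with the sigmoid erf and a trainable slope initialized at 1. The flow conserves a quantity that ties the slope to the output weights. Implicit mini-batch steps increase this quantity, so the unresolved residual steepens the activation until the solution is resolved. For Poisson problems with a solution of frequency $k$, we prove that ISGD with a small constant learning rate reaches population loss $\varepsilon$ with width and number of steps polynomial in $k$ and $1/\varepsilon$. A closed-form version does so for every learning rate, every batch size and general linear elliptic equations. On the same network, gradient flow and gradient descent can need $e^{\Omega(k)}$ time. In a periodic model, explicit SGD with the same learning rate and batch size as ISGD needs $e^{\Omega(k^2)}$ steps.

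## 1 Introduction

Stochastic gradient descent (SGD) minimizes a loss $L(\theta)$ through the updates

$$\theta_{n+1}=\theta_n-\alpha\nabla L_n(\theta_n),\tag{1}$$

where $L_n$ is a mini-batch estimate of $L$. It is a noisy forward Euler scheme for the gradient flow $d\theta/dt=-\nabla L(\theta)$. The backward Euler scheme gives ISGD:

$$\theta_{n+1}\in\arg\min_\theta\Big\{\tfrac12|\theta-\theta_n|^2+\alpha L_n(\theta)\Big\},\qquad\text{so that}\qquad\theta_{n+1}=\theta_n-\alpha\nabla L_n(\theta_{n+1}).\tag{2}$$

With $L$ in place of $L_n$, these are gradient descent (GD) and implicit gradient descent (IGD).

PINNs solve a differential equation by minimizing its squared residual. Networks learn high frequencies slowly, which is known as *spectral bias* (Rahaman et al. 2019), and PINN training becomes *stiff* for oscillatory solutions (Wang, Teng, and Perdikaris 2021). Li, Chen, and Huang (2023) proposed ISGD as a remedy. In their experiments it recovers the solution $\sin(2\pi x)+0.1\sin(50\pi x)$ of a Poisson equation, on which Adam and L-BFGS fail.

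The existing convergence theory does not explain this success, because it works with an almost constant Gram matrix. In that regime an implicit step multiplies an error component of eigenvalue $\lambda$ by $1/(1+\alpha\lambda)$. For analytic activations and weights of order one, $\lambda$ is exponentially small in the frequency. The step is stable, but $\alpha n$ must still be exponentially large.

We show that ISGD has a second effect. A component of the solution that is too oscillatory for the current network is nearly invisible in $\nabla L$, but it produces noise in $\nabla L_n$. Implicit steps turn this noise into growth of the slope of the activation. Explicit steps turn it into a drift of the opposite sign.

### 1.1 Contributions

- We find a conservation law for erf networks with an adaptive slope, and we compute how explicit and implicit steps violate it.
- We prove that ISGD reaches any accuracy in the population PINN loss at a cost polynomial in the frequency of the solution (Theorems 1 and 2). The initial slope does not depend on the frequency, no eigenvalue of a Gram matrix enters, and the Gram matrix need not stay near its initial value. Theorem 1 treats a closed-form implementation at every learning rate and batch size. Theorem 2 treats the exact update (2) at small learning rates.
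- We prove exponential lower bounds for the full-batch methods and, in a periodic model, for explicit SGD (Theorems 3 and 4). The speedup therefore comes from being both implicit and stochastic.

### 1.2 Related Work

**Gradient Descent.** The stability of ISGD was studied by Toulis and Airoldi (2017) and Asi and Duchi (2019). Our Lemma 3(iii) is the standard inequality for proximal steps (Rockafellar 1976).

Conservation laws for homogeneous networks appear in Du, Hu, and Lee (2018), and Kunin et al. (2021) analyzed how discretization breaks them. The law used here comes from the heat equation instead of a scaling symmetry. That label noise drives explicit SGD toward flat minima was shown by Blanc et al. (2020) and Li, Wang, and Arora (2022).

The closest separation results concern the reuse of a batch, which lowers the sample complexity of Gaussian index models (Dandi et al. 2024; Arnaboldi et al. 2024; Tsiolis, Mousavi-Hosseini, and Erdogdu 2025). There the reuse transforms the labels and reveals a hidden direction, saving powers of the dimension. Here it changes the bandwidth of the network, and the saving is exponential in the frequency.

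**PINNs.** Li, Chen, and Huang (2023) proved convergence of IGD for regression and left the PINN loss open. Xu et al. (2024) treated the empirical PINN loss, with a rate and a width that depend on the least Gram eigenvalue. Gao (2026) analyzed Adam in the same regime.

For the population loss, Sirignano, Spiliopoulos, and Cohen (2026) proved convergence at infinite width and infinite time, including semilinear equations. Riedl, Sirignano, and Spiliopoulos (2026) analyzed Newton and Gauss–Newton methods at infinite width. They obtain fast decay on any fixed number of leading modes when the damping is small enough. These works use a constant limiting kernel.

The trainable slope is due to Jagtap, Kawaguchi, and Karniadakis (2020). To our knowledge, it had not been proved that training it removes the exponential cost of high frequencies, or that this depends on the choice between (1) and (2).

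### 1.3 Organization of the paper

Section 2 introduces the model, the conservation law and the implementation. Section 3 states the convergence theorems. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Physics-informed neural networks

Let $\Omega$ be an open subset of the unit ball of $\mathbb R^d$, and let $u^*$ solve

$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$

Put $D_zu=\mathcal Lu(z)$ for $z\in\Omega$ and $D_zu=u(z)$ for $z\in\partial\Omega$. The data are $y(z)=D_zu^*$, and the residual of a network $u_\theta$ is $e_\theta(z)=D_zu_\theta-y(z)$. Given a probability measure $\mu$ on $\overline\Omega$, set

$$L(\theta)=\frac12\int e_\theta^2\,d\mu,\qquad L_n(\theta)=\frac1{2B}\sum_{i=1}^Be_\theta(z_{n,i})^2,$$

where the points $z_{n,i}$ are independent with law $\mu$. The network is

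$$u_\theta(x)=\sqrt{\frac Pm}\sum_{r=1}^ma_r\,\sigma_s(w_r\cdot x+b_r),\qquad\sigma_s(t)=\operatorname{erf}\big(|s|t/\sqrt2\big).\tag{3}$$

All parameters $\theta=(a,s,(w_r,b_r)_r)$ are trained with the same learning rate. Initially $a=0$ and $s=1$. The width is $m=JN$ with $N$ even, and $P=\log N$. We draw $J$ independent uniform unit vectors $w$ and pair each with the $N$ biases $-P/2+jP/N$, $0\le j<N$.

**The periodic model.** We also use a one-dimensional variant in which the boundary condition $u(x+2)=-u(x)$ is built into the network. For a standard Gaussian $Z$ we have $\sigma_s(t)=\mathbb E\operatorname{sign}(t+Z/s)$. Replacing the sign by the square wave that agrees with it on $(-P,P)$ gives

$$\sigma^\circ_s(t)=\sum_{\xi}\frac4{P\xi}\,e^{-\xi^2/(2s^2)}\sin(\xi t),\qquad\xi\in\frac\pi P\{1,3,5,\dots\}.\tag{4}$$

The periodic model uses $\sigma_s^\circ$ with $P=2$, $J=1$ and $w=1$, and it trains $(a,s)$. Here $\mathcal Lu=-u''$ and $\mu$ is uniform on $\Omega=(-1,1)$.

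### 2.2 A heuristic example

Take $L_n(a,s)=\frac12(as-y_n)^2$ with independent random signs $y_n$. The signs stand for an oscillation that the model cannot resolve. Gradient flow conserves $s^2-a^2$, and it never leaves the point $(a,s)=(0,1)$. The two stochastic schemes satisfy

$$\text{SGD:}\quad s_{n+1}^2-a_{n+1}^2=(1-\alpha^2e^2)(s_n^2-a_n^2),\qquad\qquad\text{ISGD:}\quad s_{n+1}^2-a_{n+1}^2=\frac{s_n^2-a_n^2}{1-\alpha^2e^2}.$$

Here $e$ is the residual at the point where the gradient is evaluated, and we assume $\alpha|e|<1$. Over about $\alpha^{-2}$ steps, the same noise shrinks $s$ under SGD and enlarges it under ISGD.

### 2.3 Slope dynamics of SGD/ISGD

The network (3) has an analogous law, because its activation solves a heat equation:

$$s^3\partial_s\sigma_s=-\sigma_s''.$$

Arrange $a$ in $J$ blocks of $N$ entries, indexed by the initial biases $b$. The vectors $(e^{i\xi b})_b$, with $\xi$ an odd multiple of $\pi/P$ and $|\xi|<\pi N/P$, form an orthogonal basis of a block. Let $\Lambda$ be the real symmetric matrix that multiplies them by $\xi^2$. It is a discrete version of $-\partial_b^2$. Define

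$$[a,a']=\langle a,\Lambda a'\rangle,\qquad[a]^2=[a,a],\qquad\mathcal I(\theta)=\frac{s^4}4-\frac{[a]^2}2 .$$

Note that $(\pi/P)|a|\le[a]\le2N|a|$.

We write $\dot\theta_n=\theta_{n+1}-\theta_n$, and likewise $\dot a_n$ and $\dot s_n$. All our schemes have the form $\dot\theta_n=-\alpha\nabla L_n(\tilde\theta_n)$ for some evaluation point $\tilde\theta_n$. Up to finite-width errors, which are bounded in Lemma 3, the heat equation gives

$$\tilde s_n^{\,3}\,\dot s_n=[\tilde a_n,\dot a_n].\tag{5}$$

The continuous-time form of (5) says that gradient flow conserves $\mathcal I$. For discrete steps, let

$$R(p,q)=\tfrac14p^4-\tfrac14q^4-q^3(p-q),\qquad0\le R(p,q)\le\tfrac32\max(p^2,q^2)(p-q)^2 .$$

Then (5) gives

$$\text{SGD:}\qquad\mathcal I(\theta_{n+1})-\mathcal I(\theta_n)=-\tfrac12[\dot a_n]^2+R(s_{n+1},s_n),\tag{6}$$

$$\text{ISGD:}\qquad\mathcal I(\theta_{n+1})-\mathcal I(\theta_n)=+\tfrac12[\dot a_n]^2-R(s_n,s_{n+1}).\tag{7}$$

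While the loss is large, mini-batch noise keeps $\dot a_n$ away from zero even if $\nabla L$ is negligible. Since $s^4\ge4\mathcal I$, identity (7) forces the slope to grow, provided that $R$ can be controlled.

### 2.4 Implementation of the ISGD method

The subproblem (2) is quadratic in $a$. One block Gauss–Seidel sweep therefore has a closed form.

> **Algorithm 1: split ISGD**
>
> For $n=0,1,2,\dots$:
> 1. Draw a batch.
> 2. Minimize $\frac12|a-a_n|^2+\alpha L_n$ over $a$ alone. Call the minimizer $a_{n+1}$, and let $\tilde\theta_n$ be $\theta_n$ with $a_n$ replaced by $a_{n+1}$.
> 3. Move the slope and the hidden weights by the corresponding components of $-\alpha\nabla L_n(\tilde\theta_n)$.

Step 2 is a $B\times B$ linear system, so for $B=1$ an iteration costs a constant multiple of an SGD step. Related least-squares treatments of the last layer were used by Cyr et al. (2020) and Newman et al. (2022). For this scheme (5) gives

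$$\text{split ISGD:}\qquad\mathcal I(\theta_{n+1})-\mathcal I(\theta_n)=\tfrac12[\dot a_n]^2+R(s_{n+1},s_n),\tag{8}$$

in which both terms are nonnegative.

## 3 Training dynamics analysis of ISGD

The results of this section hold for the network (3) and for the periodic model.

**Assumption 1.** $\mathcal Lu=-\sum_{i,j}A_{ij}\partial_{ij}u+\beta\cdot\nabla u+\beta_0u$, where the coefficients are bounded and measurable and $A$ is uniformly positive definite.

**Assumption 2.** The solution $u^*$ extends to a function supported in the ball of radius 2 with $\|u^*\|_{C^{d+5}}\le M$, where $M\ge1$. In the periodic model, we assume instead that $u^*(x+2)=-u^*(x)$ and $\|u^*\|_{C^4}\le M$.

A solution with frequencies up to $k$, or with layers of width $1/k$, has $M=k^{O(1)}$. Constants $c,C$ depend only on $d$, $\Omega$ and the bounds in Assumption 1, and on the density of $\mu$ where a hypothesis on it is made. For $\varepsilon,\delta\in(0,1)$, put

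$$\Xi=2+M+B+\varepsilon^{-1}+\delta^{-1},\qquad\Xi_\alpha=\Xi+\alpha+\alpha^{-1}.$$

Our width condition is

$$N\ge\Xi_\alpha^{C_0},\qquad J\ge N^{C_0}.\tag{9}$$

The condition on $J$ is dropped in the periodic model.

**Theorem 1 (every learning rate and batch size).** *Under Assumptions 1 and 2 there are constants $C_0,C_1$ with the following property. Let $\alpha>0$, $B\ge1$ and $\mu$ be arbitrary, and assume (9). With probability at least $1-\delta$, split ISGD satisfies*

$$L(\theta_n)\le\varepsilon\quad\text{for some}\quad n\le(\Xi_\alpha\log N)^{C_1}.$$

For the exact update, the term $R$ in (7) has the unfavorable sign. We show that the gain $[\dot a_n]^2$ dominates it on average.

**Theorem 2 (the exact update).** *Let $\mathcal L=-\Delta$ and $d\le5$. Let $\Omega$ be a Lipschitz domain on which $\mu$ dominates a positive multiple of Lebesgue measure. There are constants $c_0,C_0,C_1>0$ with the following property. Suppose that Assumption 2 and (9) hold, that $|f|,|g|\le c_0$, and that $\alpha\le(\Xi\log N)^{-C_1}$. With probability at least $1-\delta$, ISGD as defined in (2) satisfies*

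$$L(\theta_n)\le\varepsilon\quad\text{for some}\quad n\le\alpha^{-2}(\Xi\log N)^{C_1}.$$

The bound on $f$ and $g$ is a normalization, since the equation is linear. The proof also shows that each step has a unique solution, which fixed-point iteration computes at a geometric rate. No global optimization is needed.

A small loss gives a small error whenever the boundary value problem is stable. In the periodic model, for example, $\|u_\theta-u^*\|_{H^2}^2\le CL(\theta)$.

## 4 Results for high-frequency Poisson equations

We now compare the optimizers on two explicit families of problems.

### 4.1 Full-batch methods

Use the network (3) with $\mathcal L=-\Delta$ and $0\in\Omega$. Let $\mu$ restrict on $\Omega$ to a positive multiple of Lebesgue measure. Consider the wave packet

$$u^*(x)=c_1k^{-2}e^{-k|x|^2/2}\cos(kx_1).$$

For a small constant $c_1$ we have $|f|,|g|\le c_0$. Moreover $M\le Ck^{d+3}$ and $L(\theta_0)\asymp k^{-d/2}$.

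**Theorem 3.** *Let $k\ge C$, $2\le P\le k$ and $\alpha\le c/P$. Then GD, IGD and the full-batch version of Algorithm 1 satisfy $L(\theta_n)\ge L(\theta_0)/2$ for all $n\le e^{ck}$. Gradient flow satisfies the same bound up to time $e^{ck}$.*

By Theorem 1, and by Theorem 2 when $d\le5$, the mini-batch implicit methods reduce this loss by any fixed power of $k$ with width and number of steps $k^{O(1)}$.

### 4.2 Explicit SGD

In the periodic model, let $u^*(x)=c_0k^{-2}\cos(kx)$, where $k$ is an odd multiple of $\pi/2$.

**Theorem 4.** *Let $C\le\omega\le k\le N$.*

1. *For every batch size and every $\alpha\le\omega^{-6}$, with probability at least $1-e^{-\omega^2}$, SGD satisfies $L(\theta_n)\ge L(\theta_0)/2$ for all $n\le e^{\omega^2/100}$.*
2. *At every $\theta$ with $L(\theta)\le L(\theta_0)/2$, the Gauss–Newton matrix $\int\nabla e_\theta\nabla e_\theta^\top d\mu$ has an eigenvalue at least $ck$.*

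Take $B=1$, and let $1/\alpha$ and $N$ be suitable powers of $k$. ISGD then reaches loss $1/k$ in $k^{O(1)}$ steps. SGD, with the same network, initialization and learning rate, does not halve the loss in $e^{k^2/100}$ steps.

Taking $\omega=k^{1/12}$ gives a superpolynomial lower bound for every $\alpha\le k^{-1/2}$. By part 2, larger learning rates violate the classical stability limit $2/\lambda_{\max}$ of the Gauss–Newton matrix at every accurate network. Part 2 also shows that fitting a high frequency forces stiffness, in line with the growth of the Hessian observed by Li, Chen, and Huang (2023).

## 5 Conclusion

For PINNs with an adaptive slope, implicit steps convert the noise caused by unresolved scales into the bandwidth needed to resolve them. This reduces the training cost from exponential to polynomial in the frequency.

The results have the following limits. The conservation law uses the erf activation, a shared slope and equispaced biases. The features change through the slope, while the hidden weights move very little. The theorems bound the first time the loss falls below $\varepsilon$, with exponents that we have not optimized. The lower bound for explicit SGD is proved only in the periodic model. The exact update at large learning rates, the tanh activation and deep networks remain open.

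# Appendix

## A Proof of Theorem 1

The proof has three ingredients. A large loss forces $a$ to move. Movement of $a$ raises the slope permanently. Once the slope is large, a fixed vector $a^*$ almost solves the equation, and the iterates approach it on average.

Put $\ell=\log N$. Call a quantity *moderate* if it is at most $(\Xi_\alpha\ell)^C$. The constant $C_0$ is chosen last, so $N$ is large and every moderate quantity below is at most $N^{1/10}$.

We condition on the event of Lemma 2, which supplies $a^*$ and the error bound $\rho(s)=CM/s^2$. We write $\mathbb E_n$ for expectation over the $n$-th batch given the past, and

$$Y_n=|a_n-a^*|^2,\qquad V_n=\sum_{j<n}|\dot a_j|^2,\qquad G_n=|\dot a_n|^2+2\alpha L_n(\tilde\theta_n).$$

Both convergence proofs use the *slope inequality*

$$\mathcal I(\theta_n)\ge\frac18+\frac14\sum_{j<n}[\dot a_j]^2.\tag{10}$$

Whenever it holds, we have

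$$s_n^4\ge\tfrac12+P^{-2}\big(|a_n|^2+V_n\big),\qquad[a_n]\le s_n^2.\tag{11}$$

**Step 1: stopping.** Let $K(s)=CP|s|^3$ be the bound of Lemma 1(ii), and set $\gamma(s)=\alpha/(1+\alpha K(s))$. Since $\rho(s)^2$ decays like $s^{-4}$, there is a moderate $s_*\ge1$ such that

$$\alpha\rho(s)^2\le\gamma(s)\varepsilon\qquad\text{for }|s|\ge s_*.\tag{12}$$

Put $Z_n=Y_0+\alpha\sum_{j<n}\rho(s_j)^2$. For moderate numbers $Z_*\ge Y_0$ and $T$ fixed in Step 4, let $\nu$ be the first $n$ with

$$L(\theta_n)\le\varepsilon,\qquad\text{or}\qquad Z_n>Z_*,\qquad\text{or}\qquad n=T.$$

We claim that for $n\le\nu$ inequality (10) holds, together with

$$Y_n+\sum_{j<n}G_j\le Z_n,\qquad|s_n|\le S_*:=C\ell^2(1+Z_*+\alpha M^2).\tag{13}$$

Suppose this is true before time $n$. For $j<n$, the definition of $a_{j+1}$ gives $|\dot a_j|^2\le2\alpha L_j(\theta_j)$, so $|a_{j+1}|$ is moderate and Lemma 3 applies. Its part (i) gives (10), because $\mathcal I(\theta_0)=1/4$ and the errors total at most $T/N$. Part (iii) gives the first inequality in (13). Part (iv) gives the second, because $Z_n\le Z_*+C\alpha M^2$.

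**Step 2: progress in one step.** Let $n<\nu$. Let $\Phi$ be the matrix with rows $\nabla_ae_{\theta_n}(z_{n,i})$, and let $\mathbf e$ be the vector of batch residuals at $\theta_n$. Solving the quadratic subproblem gives

$$\dot a_n=-\alpha\Big(\mathrm{Id}+\frac\alpha B\Phi^\top\Phi\Big)^{-1}\nabla_aL_n(\theta_n),\qquad G_n=\frac\alpha B\,\mathbf e^\top\Big(\mathrm{Id}+\frac\alpha B\Phi\Phi^\top\Big)^{-1}\mathbf e .$$

By Lemma 1(ii), $\|\Phi\|^2/B\le K(s_n)$. The second moment of an average of $B$ i.i.d. vectors is at least $1/B$ times that of one of them. The lower bound in Lemma 1(ii) thus gives

$$\mathbb E_n|\nabla_aL_n(\theta_n)|^2\ge cL(\theta_n)/B.\tag{14}$$

Since $L(\theta_n)>\varepsilon$, it follows that

$$\mathbb E_nG_n\ge2\gamma(s_n)\varepsilon,\qquad\mathbb E_n|\dot a_n|^2\ge c\,\gamma(s_n)^2\varepsilon/B.\tag{15}$$

**Step 3: few steps have a small slope.** Let $\mathcal S=\{n<\nu:|s_n|<s_*\}$. If $n'$ is its last element, then (11) gives $|a_{n'}|^2+V_{n'}\le P^2s_*^4$. Lemma 3(iii) gives $|\dot a_{n'}|^2\le Y_{n'}+C\alpha M^2$. Hence

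$$\sum_{n\in\mathcal S}|\dot a_n|^2\le Q_1:=C\big(P^2s_*^4+|a^*|^2+\alpha M^2\big).$$

By (15), $\mathbb E|\mathcal S|\le Q_2:=CBQ_1/(\gamma(s_*)^2\varepsilon)$. This bound is moderate and does not depend on $Z_*$ or $T$.

**Step 4: conclusion.** Let $\Gamma=\varepsilon\,\mathbb E\sum_{n<\nu}\gamma(s_n)$. By (15), (13) and (12),

$$2\Gamma\le\mathbb E\sum_{n<\nu}G_n\le\mathbb EZ_\nu\le Q_3+\Gamma,\qquad Q_3:=Y_0+C\alpha M^2Q_2 .$$

Thus $\Gamma\le Q_3$ and $\mathbb EZ_\nu\le2Q_3$. Choose $Z_*=8Q_3/\delta$, so that $\mathbb P(Z_\nu>Z_*)\le\delta/4$. This choice fixes $S_*$, and

$$\mathbb E\nu\le\frac{Q_3}{\gamma(S_*)\varepsilon}.$$

Choose $T=\lceil4Q_3/(\delta\gamma(S_*)\varepsilon)\rceil$, which is moderate. Then $\mathbb P(\nu=T)\le\delta/4$. Outside these two events and the exceptional event of Lemma 2, we have $L(\theta_\nu)\le\varepsilon$. ∎

### A.1 Lemmas used in the proof of Theorem 1

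Call $\theta$ *admissible* if $1/2\le|s|\le N^{1/10}$ and each $(w_r,b_r)$ is within $N^{-20}$ of its initial value.

Let $D$ be a linear combination, with bounded coefficients, of derivatives of order at most 5 at a point of $\overline\Omega$, and let $p_D$ be its symbol. Define $\varphi_D\in\mathbb R^m$ by $Du_\theta=\langle a,\varphi_D\rangle$, and write $\varphi_z$ when $D=D_z$. Let $\bar\varphi_D$ be the same vector, computed with the initial hidden weights and with the activation (4) truncated to $\xi<\pi N/P$.

Orthogonality of the Fourier basis gives

$$|\Lambda^{j/2}\bar\varphi_D|^2=\frac1J\sum_w\frac8P\sum_{0<\xi<\pi N/P}\xi^{2j-2}\,|p_D(\xi w)|^2\,e^{-\xi^2/s^2}.\tag{16}$$

The frequencies have spacing $2\pi/P\le\pi$. So, for admissible $s$ and fixed $j\ge0$,

$$\frac1P\sum_\xi\xi^{2j}e^{-\xi^2/s^2}\asymp|s|^{2j+1},\qquad\frac8P\sum_\xi\xi^{-2}\le P.\tag{17}$$

**Lemma 1.** *At admissible parameters,*

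$$|\varphi_D-\bar\varphi_D|+|\partial_s\varphi_D-\partial_s\bar\varphi_D|\le N^{-10}.\tag{18}$$

*Moreover:*

- *(i) $|s^3\partial_s\varphi_z-\Lambda\varphi_z|\le N^{-7}$.*
- *(ii) $c\le|\varphi_z|^2\le CP|s|^3$.*
- *(iii) Let $v=\sum_i\lambda_i\varphi_{z_i}$, where each vector is evaluated at some admissible point with $|s|\le S$. Then $[v]\le S\ell|v|+N^{-7}\sum_i|\lambda_i|$.*

*Proof.* Because of the factor $\sqrt{P/m}$, the Euclidean error is at most $\sqrt P$ times the largest error for one neuron. The heat equation converts $\partial_s$ into two derivatives in $t$. There are three errors to bound.

First, moving the hidden weights by $N^{-20}$ costs at most $Cs^8N^{-20}$. Second, the initial arguments satisfy $|t|\le P/2+1$, while the sign and the square wave agree on $(-P,P)$. The Gaussian tail therefore bounds the relevant derivatives of $\sigma_s-\sigma_s^\circ$ by $Ce^{-cP^2}=CN^{-c\log N}$. These two errors are absent in the periodic model. Third, truncating (4) costs at most $N^Ce^{-cN^2/(Ps)^2}$. This proves (18).

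The identity $s^3\partial_s\bar\varphi_z=\Lambda\bar\varphi_z$ is exact, and $\|\Lambda\|\le4N^2$. This gives (i).

The upper bound in (ii) follows from (16) and (17), since $|p_{D_z}(\xi w)|^2\le C(1+\xi^4)$. For the lower bound, Assumption 1 gives $|p_{D_z}(\xi w)|\ge1$ for all $\xi$ beyond a constant $\xi_0$. The frequencies in $[\xi_0,\xi_0+\pi]$ then contribute at least $c$ to (16).

For (iii), split $v$ at the frequency $S\ell$. The low part has norm $[\,\cdot\,]$ at most $S\ell|v|$. The high part of each $\varphi_{z_i}$ has norm $[\,\cdot\,]$ at most $N^Ce^{-\ell^2/2}+2N^{-9}\le N^{-7}$. ∎

The next lemma uses the Fourier representation by ridge functions, as in Barron (1993).

**Lemma 2.** *With probability at least $1-\delta/4$ over the directions, there is $a^*$ with $|a^*|\le CM\sqrt P$ such that, at all admissible parameters,*

$$\sup_z|\langle a^*,\varphi_z\rangle-y(z)|\le\rho(s)=CM/s^2 .$$

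*Proof.* We have $|\hat u^*(\eta)|\le CM(1+|\eta|)^{-d-5}$. Fourier inversion in polar coordinates gives

$$u^*(x)=\mathbb E_w\,v_w(w\cdot x),\qquad v_w(t)=c_d\operatorname{Re}\int_0^\infty\hat u^*(rw)e^{irt}r^{d-1}dr,\qquad\|v_w\|_{C^4}\le CM.$$

Multiply $v_w$ by a smooth cutoff that equals 1 on $[-3/2,3/2]$ and is supported in $(-2,2)$. Extend it from $[-P/2,P/2]$ by the rule $v_w(t+P)=-v_w(t)$.

Apply Hoeffding's inequality on a net of mesh $c/N$ in the unit ball. Except with probability $CN^de^{-cJ/N^2}\le\delta/4$, the average of $v_w(w\cdot x)$ over the $J$ sampled directions is within $M/N$ of $u^*$ in $C^2$ of that ball. In the periodic model, simply take $v_w=u^*$.

Give the neuron with initial weights $(w,b)$ the coefficient $a^*=\frac12\sqrt{P/m}\;v_w'(-b)$. The bound on $|a^*|$ follows. If $\mathrm{sq}$ denotes the square wave, then

$$\frac12\int_{-P/2}^{P/2}v_w'(-b)\,\mathrm{sq}(t+b)\,db=v_w(t),$$

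because both sides are antiperiodic and have the same derivative. Replacing $\mathrm{sq}$ by $\sigma_s^\circ$ turns the right side into $\mathbb E\,v_w(t+Z/s)$, which is within $CM/s^2$ of $v_w$ in $C^2$. Replacing the integral by the sum over the biases costs at most $CP^2M|s|^3/N\le M/s^2$ in $C^2$. The remaining errors were bounded in the proof of (18). ∎

**Lemma 3.** *Consider a moderate number $n$ of steps of exact or split ISGD. Suppose that for $j<n$ the point $\tilde\theta_j$ has $|\tilde a_j|$ and $|\tilde s_j|$ moderate, $|\tilde s_j|\ge1/2$, and $\max_r|\tilde w_r|\le2$. Then the hidden weights of $\theta_0,\dots,\theta_n$ are within $N^{-20}$ of their initial values, and the following hold for $j<n$.*

- *(i) Identity (5), and (7) or (8) respectively, hold with error at most $1/N$.*
- *(ii) $[\dot a_j]\le\ell|\tilde s_j||\dot a_j|+1/N$ and $[a_{j+1}]\le\ell\max_{i\le j}|\tilde s_i|\,|a_{j+1}|+1/N$.*
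- *(iii) For every vector $a^\circ$, with $\varphi_z$ evaluated at $\tilde\theta_j$,*
$$|a_{j+1}-a^\circ|^2+G_j\le|a_j-a^\circ|^2+\alpha\sup_z\big(\langle a^\circ,\varphi_z\rangle-y(z)\big)^2 .$$
- *(iv) If also $\mathcal I(\theta_j)\ge0$ for all $j<n$, then $\max_{j\le n}|s_j|\le C\ell^2H$, where $H=1+\max_{j\le n}|a_j|^2+V_n$.*

*Proof.* The gradient with respect to one pair $(w_r,b_r)$ is at most a moderate number divided by $\sqrt m$. So is the total displacement of that pair, which is below $N^{-20}$ by (9). Hence every $\tilde\theta_j$ is admissible.

Put $\tilde e_i=e_{\tilde\theta_j}(z_{j,i})$ and $\lambda_i=\alpha\tilde e_i/B$. Then $\sum_i|\lambda_i|$ is moderate, and

$$\dot a_j=-\sum_i\lambda_i\varphi_{z_{j,i}},\qquad\dot s_j=-\sum_i\lambda_i\langle\tilde a_j,\partial_s\varphi_{z_{j,i}}\rangle .$$

Lemma 1(i) gives (5). Identities (6)–(8) follow from (5), the definition of $R$, and

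$$\tfrac12[a_{j+1}]^2-\tfrac12[a_j]^2=[a_j,\dot a_j]+\tfrac12[\dot a_j]^2=[a_{j+1},\dot a_j]-\tfrac12[\dot a_j]^2 .$$

Part (ii) follows from Lemma 1(iii) and $a_0=0$.

For (iii), let $e_i^\circ=\langle a^\circ,\varphi_{z_{j,i}}\rangle-y(z_{j,i})$. Since $\tilde a_j=a_{j+1}$,

$$|a_j-a^\circ|^2=|a_{j+1}-a^\circ|^2+|\dot a_j|^2+\frac{2\alpha}B\sum_i\tilde e_i(\tilde e_i-e^\circ_i).$$

Now use $2\tilde e(\tilde e-e^\circ)\ge\tilde e^2-(e^\circ)^2$.

For (iv), let $S=\max_{j\le n}|s_j|$. Sum (i) up to the time at which $S$ is attained, and use (ii). This gives

$$S^4\le CS^2\ell^2H+CS^2\sum_j\dot s_j^2,$$

where the last sum is needed only for the split scheme. For that scheme, (5) gives $|s_j|^3|\dot s_j|\le([a_j]+[\dot a_j])[\dot a_j]+1/N$. Using $[a_j]\le s_j^2$ and (ii), we get

$$|\dot s_j|\le C\big(\ell|\dot a_j|+\ell^2|\dot a_j|^2+1/N\big).$$

Hence $\sum_j\dot s_j^2\le C\ell^4H^2$, and (iv) follows. ∎

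## B Proof of Theorem 2

We keep the notation of Appendix A. The letter $Q$ denotes quantities bounded by $(\Xi\ell)^C$, which do not depend on $\alpha$ and may change from line to line. Taking $C_1$ large makes each occurrence of $\alpha^{1/4}Q$ as small as needed.

**Step 1: stopping.** Choose $s_*\le Q$ with $\rho(s_*)^2\le\varepsilon/2$. Put

$$U_n=Y_n+V_n,\qquad U_*=2|a^*|^2+2P^2s_*^4,\qquad T=\Big\lceil\frac{CB(U_*+3)}{\delta\varepsilon\alpha^2}\Big\rceil\le\frac Q{\alpha^2}.$$

Let $\nu$ be the first $n$ such that $L(\theta_n)\le\varepsilon$, or $n=T$, or one of three failures occurs:

- (F1) inequality (10) is false;
- (F2) $L(\theta_n)>2c_0^2$;
- (F3) $U_n>U_*+2$.

Let $n<\nu$. By induction, (11) and Lemma 3 show that $\theta_n$ is admissible, with $|a_n|\le Q$ and $2^{-1/4}\le|s_n|\le Q$. On the ball of radius $1/4$ about $\theta_n$, the residual $e_\theta(z)$ and its first two derivatives in $\theta$ are then bounded by $Q$.

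Every minimizer in (2) satisfies $|\dot\theta_n|^2\le2\alpha L_n(\theta_n)\le\alpha Q$, so it lies inside this ball. The map $\theta\mapsto\theta_n-\alpha\nabla L_n(\theta)$ is a contraction of the ball. Hence the minimizer is unique, and

$$\dot\theta_n=-\alpha\nabla L_n(\theta_n)+O(\alpha^2Q).\tag{19}$$

In particular, $\theta_{n+1}$ satisfies the hypotheses of Lemma 3, which continues the induction.

By (14) and (19), $\mathbb E_n|\dot a_n|^2\ge c\alpha^2\varepsilon/B$ for $n<\nu$. Also $V_\nu\le U_*+3$. Therefore $\mathbb E\nu\le CB(U_*+3)/(\varepsilon\alpha^2)$, and $\mathbb P(\nu=T)\le\delta/4$.

**Step 2: concentration.** For $n<\nu$, the three variables

$$L_n(\theta_n),\qquad\langle\nabla L(\theta_n),\nabla L_n(\theta_n)\rangle,\qquad\chi_n=\alpha^{-2}\Big(R(s_n,s_{n+1})-\tfrac14[\dot a_n]^2\Big)$$

are bounded by $Q$. Apply Azuma's inequality to the stopped sums, with a union bound over intervals, noting that $\log T\le\ell$. With probability at least $1-\delta/4$, on every interval of $h$ steps before $\nu$, each of the three sums differs from the sum of its conditional means by at most $Q\sqrt h$. We work on this event.

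Taylor's formula and (19) now give, for $j\le n\le\nu$,

$$L(\theta_n)-L(\theta_j)+\alpha\sum_{j\le i<n}|\nabla L(\theta_i)|^2\le\alpha Q\sqrt{n-j}+\alpha^2Q(n-j).\tag{20}$$

In particular, $\alpha\sum_{i<\nu}|\nabla L(\theta_i)|^2\le Q$.

**Step 3: (F1) does not occur.** For $n<\nu$, (19) and Lemma 1(iii) give

$$\chi_n\le\tfrac32s_n^2\big(\partial_sL_n(\theta_n)\big)^2-\tfrac14[\nabla_aL_n(\theta_n)]^2+\alpha Q .$$

Independence within the batch gives, at $\theta_n$,

$$\mathbb E_n(\partial_sL_n)^2\le(\partial_sL)^2+\frac1B\int e^2(\partial_se)^2d\mu,\qquad\mathbb E_n[\nabla_aL_n]^2\ge\frac1B\int e^2[\varphi_z]^2d\mu .$$

By Lemma 4 below, the two integrals make a nonpositive total contribution. So $\mathbb E_n\chi_n\le Q|\nabla L(\theta_n)|^2+\alpha Q$, and

$$\alpha^2\sum_{n<\nu}\chi_n\le\alpha Q+\alpha^3QT+\alpha^2Q\sqrt T\le\frac1{16}.$$

Summing (7), with total error $T/N\le1/16$, proves (10) at time $\nu$.

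**Step 4: (F2) does not occur.** Let $h=\lceil\alpha^{-3/2}\rceil$. If $\nu\ge h$, sum Lemma 3(iii) with $a^\circ=0$ over the last $h$ steps. Since $|y|\le c_0$,

$$\frac1h\sum_{\nu-h\le n<\nu}L_n(\theta_{n+1})\le\frac{c_0^2}2+\frac Q{\alpha h}.$$

We have $|L_n(\theta_{n+1})-L_n(\theta_n)|\le\alpha Q$. So by Step 2, some $j$ in this interval satisfies $L(\theta_j)\le c_0^2$. If $\nu<h$, the index $j=0$ has this property. In both cases (20) gives

$$L(\theta_\nu)\le c_0^2+\alpha^{1/4}Q\le2c_0^2 .$$

**Step 5: (F3) does not occur.** Suppose $U_\nu>U_*+2$, and let $j<\nu$ be the last index with $U_j\le U_*$. By Step 3, (11) holds through time $\nu$, so $U_n\le2|a^*|^2+2P^2s_n^4$. It follows that $|s_{n+1}|\ge s_*$ for $j\le n<\nu$. For these $n$, Lemma 3(iii) with $a^\circ=a^*$ gives

$$U_{n+1}-U_n\le\alpha\big(\varepsilon/2-2L_n(\theta_{n+1})\big).$$

Since $U$ increases by more than 2, we must have $\nu-j\ge1/\alpha$. But $L(\theta_n)>\varepsilon$ before $\nu$. By Step 2, the average of $2L_n(\theta_{n+1})$ over this interval is at least $2\varepsilon-\sqrt\alpha\,Q\ge\varepsilon$. Hence $U_\nu<U_j$, a contradiction.

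Thus $L(\theta_\nu)\le\varepsilon$ with probability at least $1-\delta$. ∎

### B.1 A lemma used in the proof of Theorem 2

**Lemma 4.** *In the setting of Theorem 2, let $c_0$ be small enough. If $\theta$ is admissible, $[a]\le s^2$ and $L(\theta)\le2c_0^2$, then*

$$6s^2\big(\partial_se_\theta(z)\big)^2\le[\varphi_z]^2\qquad\text{for all }z\in\overline\Omega .$$

*Proof.* We may assume $s>0$. Put $F=-\Delta u_\theta$. The bounds on $L$ and $f$ give $\|F\|_{L^2(\Omega)}\le Cc_0$. Also $|a|\le Ps^2$. For a fifth-order derivative $D$, (16)–(18) give

$$|Du_\theta|\le[a]\,|\Lambda^{-1/2}\bar\varphi_D|+N^{-9}\le Cs^{11/2}.$$

Hence $|\nabla^3F|\le Cs^{11/2}$ on $\overline\Omega$.

Every $z\in\overline\Omega$ is the vertex of a cone in $\Omega$ of fixed aperture and of any radius $h\le h_0$. Compare $F$ on this cone with its second-order Taylor polynomial at $z$, and use the equivalence of norms on quadratic polynomials. This gives

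$$|F(z)|+h^2|\nabla^2F(z)|\le C\big(h^{-d/2}c_0+h^3s^{11/2}\big).$$

Take $h=\eta/s$ with $\eta$ small. Since $d\le5$ and $s\ge1/2$,

$$|F(z)|+s^{-2}|\Delta F(z)|\le\kappa s^{5/2},\qquad\kappa=C\big(\eta^{-2-d/2}c_0+\eta\big).$$

We can make $\kappa$ arbitrarily small by choosing first $\eta$ and then $c_0$.

The initial directions are unit vectors, so the heat equation and (18) give

$$\partial_se_\theta(z)=-s^{-3}D_z\Delta u_\theta+O(N^{-9}).$$

At an interior point, $s^2(\partial_se)^2\le C\kappa^2s^5$, while $[\varphi_z]^2\ge cs^5$ by (16)–(18). At a boundary point, $s^2(\partial_se)^2\le C\kappa^2s$, while $[\varphi_z]^2\ge cs$. A small $\kappa$ proves the claim. ∎

## C Proof of Theorem 3

We first show that the loss can decrease only by an exponentially small amount near $\theta_0$. A similar Fourier argument for periodic targets appears in Shamir (2018).

Let $|\theta-\theta_0|\le1/2$. Then $1/2\le s\le3/2$, $|w_r|\le3/2$ and $\sqrt{P/m}\sum_r|a_r|\le\sqrt P$. Since $u_{\theta_0}=0$,

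$$L(\theta)-L(\theta_0)\ge-\int y(z)\,D_zu_\theta\,d\mu(z).$$

Extend $f=-\Delta u^*$ to $\mathbb R^d$ by its formula. Both $\sup_{\partial\Omega}|g|$ and $\int_{\mathbb R^d\setminus\Omega}|f|$ are at most $e^{-ck}$. It remains to bound the integral over $\mathbb R^d$ of $f$ against the Laplacian of one neuron, which is

$$\Delta_x\sigma_s(w\cdot x+b)=\frac{|w|^2}\pi\int_{\mathbb R}i\xi\,e^{-\xi^2/(2s^2)}e^{i\xi(w\cdot x+b)}d\xi .$$

The transform $\hat f$ is bounded, and $|\hat f(\eta)|\le Ce^{-k/8}$ for $|\eta|\le k/2$. Splitting at $|\xi|=k/3$ bounds the required integral by $e^{-ck}$. Since $P\le k$, there is $c'>0$ such that

$$L(\theta)\ge L(\theta_0)-e^{-c'k}\qquad\text{whenever }|\theta-\theta_0|\le1/2.\tag{21}$$

On this ball, $|\nabla L|$ and $\|\nabla^2L\|$ are at most $CP$. Suppose $|\theta_j-\theta_0|\le1/4$ and $L(\theta_j)\le L(\theta_0)$. In each of the three schemes, $|\tilde\theta_j-\theta_j|^2\le2\alpha L(\theta_0)\le1/16$. Hence $|\dot\theta_j|\le C\alpha P\le1/4$. Since also $|\tilde\theta_j-\theta_j|\le|\dot\theta_j|$,

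$$L(\theta_{j+1})-L(\theta_j)\le\langle\nabla L(\tilde\theta_j),\dot\theta_j\rangle+CP|\dot\theta_j|^2\le-\frac{|\dot\theta_j|^2}{2\alpha}.$$

If $n$ is the first exit time from the ball of radius $1/4$, then Cauchy–Schwarz and (21) give

$$\frac1{16}\le n\sum_{j<n}|\dot\theta_j|^2\le2\alpha n\,e^{-c'k}.$$

So $n>e^{ck}$. Before this time, (21) gives $L\ge L(\theta_0)/2$. For gradient flow, use $|\theta(t)-\theta_0|^2\le t\,\big(L(\theta_0)-L(\theta(t))\big)$ in the same way. ∎

## D Proof of Theorem 4

**Diagonalization.** Use the real orthonormal eigenbasis of $\Lambda$, formed by sampled sines and cosines. For a basis vector $q$ of frequency $\xi_q>0$, put $a_q=\langle a,q\rangle$ and $\psi_q(x)=\langle\varphi_x,q\rangle$. By (4), $\psi_q$ is a sine series or a cosine series with coefficients

$$\pm2\xi e^{-\xi^2/(2s^2)},\qquad\xi>0,\quad\xi\equiv\pm\xi_q\pmod{\pi N}.$$

Each function $\sin\xi x$ or $\cos\xi x$ occurs for exactly one $q$, so the $\psi_q$ are orthogonal in $L^2(\mu)$. With $h_q(s)=\int\psi_q^2\,d\mu$, we obtain

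$$L(\theta)=L(\theta_0)+\frac12\sum_qh_q(s)a_q^2-\tau(s)a_{q_0},\qquad|\tau(s)|=c_0ke^{-k^2/(2s^2)},\tag{22}$$

where $\xi_{q_0}=k$ and $L(\theta_0)=c_0^2/4$. For $|s|\le2$, the coefficients of $\psi_q$ after the first form two sequences that decrease at least geometrically. Hence $\sup_x\psi_q^2\le Ch_q$.

**Part 1.** Let $T=\lfloor e^{\omega^2/100}\rfloor$ and $r=\omega^{-7/4}$. Call $q$ *low* if $\xi_q<\omega$. Let $\nu$ be the first $n$ such that $n=T$, or $|s_n|>2$, or $|a_{n,q}|>r$ for some low $q$.

By induction, $|e_{\theta_n}|\le c_0+1$ for $n<\nu$, and

$$[a_n]^2\le C\omega^{-1/2}\qquad\text{for }n\le\nu.\tag{23}$$

Indeed, given the bound on the residuals, coordinate $q$ changes by at most $C\alpha\xi_qe^{-\xi_q^2/8}$ per step. The coordinates that are not low thus contribute at most $e^{-\omega^2/10}$ to $[a_n]$. The $O(\omega)$ low coordinates contribute at most $C\omega^3r^2$ to $[a_n]^2$. In turn, (23) and $|s_n|\le2$ give the bound on the residual. We also have $|\dot s_n|\le C\alpha$ for $n<\nu$.

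Consider a low coordinate $q$, so that $q\ne q_0$. By (22),

$$\dot a_{n,q}=-\alpha h_q(s_n)a_{n,q}+\zeta_n,\qquad\mathbb E_n\zeta_n=0,\qquad|\zeta_n|\le C\alpha\sqrt{h_q(s_n)} .$$

Let $\lambda=cr/\alpha$. While $a_{n,q}\ge r/4$, Hoeffding's lemma gives

$$\mathbb E_ne^{\lambda\dot a_{n,q}}\le\exp\big(-\lambda\alpha h_qr/4+C\lambda^2\alpha^2h_q\big)\le1.$$

So, from a value in $[r/4,r/2]$, the probability of exceeding $r$ before falling below $r/4$ is at most $e^{-\lambda r/2}\le e^{-c\omega^{5/2}}$. Steps are smaller than $r/4$. A union bound over starting times, signs and low coordinates shows that no low coordinate exceeds $r$ in absolute value by time $\nu$, except with probability $e^{-\omega^2}$.

Next suppose $|s_\nu|>2$, and let $j<\nu$ be the last index with $|s_j|\le1$. For $j\le n<\nu$ we have $1/2\le|s_n|\le2$. In the periodic model, the only error in (5) comes from truncating (4). In this range of slopes it is at most $N^Ce^{-(\pi N/2)^2/8}\le e^{-\omega^2/4}$. By (5) and (23),

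$$R(s_{n+1},s_n)\le C\dot s_n^2\le C\omega^{-1/2}[\dot a_n]^2+e^{-\omega^2/4}.$$

So (6) gives $\mathcal I(\theta_\nu)-\mathcal I(\theta_j)\le2Te^{-\omega^2/4}<1$. But $\mathcal I(\theta_j)\le1/4$, while $\mathcal I(\theta_\nu)\ge3$ by (23). This is a contradiction.

Therefore, with probability at least $1-e^{-\omega^2}$, we have $|s_n|\le2$ and $|a_n|\le1$ for all $n\le T$. Then (22) gives

$$L(\theta_n)\ge L(\theta_0)-c_0ke^{-k^2/8}\ge L(\theta_0)/2 .$$

**Part 2.** It suffices to find a diagonal entry of size at least $ck$ in our orthonormal basis.

If $|s|\ge\sqrt k$, choose $q$ with $\xi_q\in[\sqrt k,\sqrt k+\pi]$. Then $h_q\ge2\xi_q^2e^{-\xi_q^2/s^2}\ge ck$.

If $|s|<\sqrt k$, let $\hat F_k$ be the coefficient of $\cos kx$ in $-u_\theta''$. The inequality $\frac14(\hat F_k-c_0)^2\le L(\theta)\le c_0^2/8$ gives $\hat F_k\ge c_0/4$. By (4), $\partial_s\hat F_k=k^2\hat F_k/s^3$. Hence

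$$\int(\partial_se_\theta)^2d\mu\ge\frac{k^4\hat F_k^2}{2s^6}\ge ck .\qquad∎$$
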